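# A short proof of a corrected $\mathcal L_q$-maximal inequality for high dimensional means under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill (2025a, Proposition 2.2) bounds the $q$th moment of the largest coordinate of a dependent sample mean by a Nemirovski-type term and three remainders. We show that the bound is false as printed, and we give a short elementary proof of a corrected bound. The correction is to use one and the same level in two of its terms and, in the sub-exponential case, to restrict the dimension. The proof couples two Gaussian vectors and applies the triangle inequality, so it needs no Gaussian comparison theorem, anti-concentration inequality or lower bound on variances. It also yields a smaller leading term, and recovers the printed bound under explicit side conditions.

## 1 Introduction

This paper gives an elementary proof of a moment bound for the mean $\bar x=n^{-1}\sum_{t=1}^n x_t$ of centered, arbitrarily dependent random vectors $x_t=[x_{i,t}]_{i=1}^p$, where $p$ may be far larger than $n$. The main result of Hill (2025a) asserts that

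$$
\mathbb E\max_i|\bar x_i|^q\lesssim \mathcal A_n+\Big(\frac{\mathcal M_n}{\sqrt n}\Big)^q\{\mathcal B_n+\mathcal C_n\}+\mathcal D_n(\mathcal M_n).\tag{1.1}
$$

Here $\mathcal M_n$ is a truncation level, $\mathcal A_n$ is a moment of truncated block sums, $\mathcal B_n$ is a truncation error, and $\mathcal C_n$ is a sum of two Kolmogorov distances. The term $\mathcal D_n(u)$ accounts for the tail beyond $u$. It comes in two moment versions, (a) and (b), and a sub-exponential version, (c). Section 2 has the definitions.

**In its stated generality (1.1) is false**, in all three versions. Its proof rescales an integral over $[0,\mathcal M_n]$ by $\sqrt n$ but keeps the old upper limit in the remainder, which creates the factor $n^{-q/2}$. See equation (2.5) of that paper and Step 1 of the proof of its Proposition 2.2. What we prove is

$$
\mathbb E\max_i|\bar x_i|^q\lesssim b_n^{-q/2}\mathcal A_n+u^q\{\mathcal B_n+\mathcal C_n\}+\mathcal D_n(u)\tag{1.2}
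$$

for a range of levels $u$, where $b_n\ge1$ is the block size. The choice $u=\mathcal M_n$ gives Hill's bound with the rescaling corrected. Versions (a) and (b) then hold under his assumption. Version (c) also needs a bound on $p$, whose order we show to be sharp. The choice $u=\mathcal M_n/\sqrt n$ keeps the printed factor, and gives (1.1) itself under the conditions of Corollary 3.1.

For independent data, bounds of this kind go back to Nemirovski (2000). They follow from symmetrization and Hoeffding's (1963) inequality; see Dümbgen et al. (2010) and Bühlmann and van de Geer (2011, Chapter 14). Replacing symmetrization by block multipliers and Kolmogorov distances is Hill's idea, and we keep it, along with his use of Hölder's inequality for the tail. The closest other work is Hill (2025b). It has the correct limit of integration in its equation (4) and the sharper normalization of the leading term, although the factor $n^{-q/2}$ reappears in its Theorem 3.1. It uses untruncated block sums, so it does not have to relate the original data to the truncated data.

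That step is the hard part of the argument for (1.1). Hill estimates the difference of two covariance matrices and then applies a version of the Gaussian comparison theorem of Chernozhukov, Chetverikov and Kato (2015, Theorem 2). This theorem rests on Slepian interpolation, smoothing and anti-concentration, and its constant depends on the smallest and largest variances. We instead construct the two Gaussian vectors jointly, with the covariance of the original and truncated means. Their difference is then Gaussian with small variances, and the triangle inequality finishes the comparison. The construction is the classical isonormal process (see Dudley, 1967). That expected Gaussian maxima can be compared without a variance lower bound is also familiar (Chatterjee, 2005). Finally, a union bound replaces Hill's log-exp estimates for the tail.

Section 2 states the inequality and proves its main step. Section 3 gives settings where (1.1) holds and where it fails, and Section 4 concludes. The remaining proofs are in the appendix.

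Throughout, $q\ge1$, $r>1$ and $p\ge2$. For a vector, $|v|_\infty:=\max_i|v_i|$. The $\mathcal L_q$-norm is $\|\cdot\|_q$, and $\mathcal I_A$ is the indicator of $A$. We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that does not depend on $n$ or $p$. It may depend on fixed parameters and on the constants in the hypotheses.

## 2 $\mathcal L_q$-maximal inequality

Let $n=\mathcal N_nb_n$, with $\mathcal N_n$ blocks of length $b_n$. Following Hill, define the truncated data, their centered version and its block sums by

$$
x_{i,t}^{(\mathcal M)}:=x_{i,t}\mathcal I_{|x_{i,t}|\le\mathcal M_n}+\mathcal M_n\mathcal I_{|x_{i,t}|>\mathcal M_n},\qquad
y_t:=x_t^{(\mathcal M)}-\mathbb Ex_t^{(\mathcal M)},\qquad
\mathcal S_l:=\sum_{t=(l-1)b_n+1}^{lb_n}y_t .
$$

Let $\varepsilon_1,\dots,\varepsilon_{\mathcal N_n}$ be iid and independent of the data, with $|\varepsilon_l|\le c$ and $\mathbb E\varepsilon_l=0$. (The zero mean is implicit in Hill's use of Hoeffding's inequality.) Put

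$$
\bar y:=\frac1n\sum_{t=1}^ny_t,\qquad \bar y^*:=\frac1n\sum_{l=1}^{\mathcal N_n}\varepsilon_l\mathcal S_l .
$$

For random vectors $V$ and $W$ let

$$
d(V,W):=\sup_{z\ge0}\big|\mathbb P(|V|_\infty\le z)-\mathbb P(|W|_\infty\le z)\big| .
$$

Let $G$ and $H$ be centered Gaussian vectors with the covariance matrices of $\bar x$ and $\bar y$. A common rescaling does not change $d$, so Hill's Kolmogorov distances are $\rho_n=d(\bar x,G)$ and $\rho_n^{*(\mathcal M)}=d(\bar y^*,H)$. Write

$$
\mu_n:=\max_{i,t}\|x_{i,t}\|_{2r},\qquad \tau_n:=\mu_n^r/\mathcal M_n^{r-1}.
$$

The first three quantities in (1.1) are

$$
\mathcal A_n:=\Big(\frac{2\ln(2p)}{\mathcal N_n}\Big)^{q/2}
\sqrt{\mathbb E\max_{i,l}\Big|\frac{\mathcal S_l(i)}{b_n}\Big|^q\;\mathbb E\Big(\max_i\frac1{\mathcal N_n}\sum_{l}|\mathcal S_l(i)|\Big)^q},
$$

$$
\mathcal B_n:=(\tau_n\ln p)^{2/3},\qquad \mathcal C_n:=\rho_n+\rho_n^{*(\mathcal M)}.
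$$

We use one standard estimate, whose proof is included in the appendix.

**Lemma 2.1.** *Suppose $\mathbb Ee^{\lambda V_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$ and $i\le p$. Then $\mathbb E|V|_\infty^q\le K_q(\sigma^2\ln(2p))^{q/2}$, where $K_q$ depends only on $q$.*

### 2.1 Bounded

We first cap the maximum at a level $u$. The data themselves may be unbounded.

**Proposition 2.2.** *If $\mu_n<\infty$, then for all $u>0$ and $\mathcal M_n>0$,*

$$
\mathbb E(|\bar x|_\infty\wedge u)^q\lesssim b_n^{-q/2}\mathcal A_n+u^q\mathcal C_n+\big(u\wedge\tau_n\sqrt{\ln p}\big)^q,\tag{2.1}
$$

*with a constant depending only on $q$ and $c$.*

**Remark 2.1.** If $|x_{i,t}|\le\mathcal M_n$ almost surely for all $i,t$, then $G=H$ in the proof below and the last term can be dropped. Taking $u=\mathcal M_n$ gives $\mathbb E|\bar x|_\infty^q\lesssim b_n^{-q/2}\mathcal A_n+\mathcal M_n^q\mathcal C_n$, a corrected form of Hill's Proposition 2.1.

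**Proof.** Put $\Phi(V):=\mathbb E(|V|_\infty\wedge u)^q=\int_0^uqz^{q-1}\mathbb P(|V|_\infty>z)\,dz$. The integral formula and the subadditivity of $z\mapsto z\wedge u$ give, respectively,

$$
|\Phi(V)-\Phi(W)|\le u^qd(V,W),\qquad \Phi(V+W)\le2^{q-1}\{\Phi(V)+\Phi(W)\}.
$$

The quantity $\mathcal C_n$ involves only the separate laws of $G$ and $H$, so their joint law is ours to choose. *Let $(G,H)$ be the centered Gaussian vector in $\mathbb R^{2p}$ with the covariance matrix of $(\bar x,\bar y)$.* Passing from $\bar x$ to $G$, then to $H$, then to $\bar y^*$, we get

$$
\Phi(\bar x)\le\Phi(G)+u^q\rho_n\le2^{q-1}\{\Phi(G-H)+\Phi(\bar y^*)+u^q\mathcal C_n\}.\tag{2.2}
$$

By this choice, $G_i-H_i$ is Gaussian with the variance of $\bar x_i-\bar y_i$. The latter variable is the centered average of the differences $x_{i,t}-x_{i,t}^{(\mathcal M)}$. Hence

$$
\|G_i-H_i\|_2\le\max_t\|x_{i,t}-x_{i,t}^{(\mathcal M)}\|_2\le2\max_t\|x_{i,t}\mathcal I_{|x_{i,t}|>\mathcal M_n}\|_2\le2\tau_n,
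$$

where the last step uses $|x|\mathcal I_{|x|>\mathcal M_n}\le|x|^r/\mathcal M_n^{r-1}$. Lemma 2.1 and $\Phi\le u^q$ now give $\Phi(G-H)\lesssim(u\wedge\tau_n\sqrt{\ln p})^q$.

By convexity, $\mathbb Ee^{\lambda\varepsilon_l}\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}$. So, conditionally on the data, Lemma 2.1 applies to $\bar y^*$ with

$$
\sigma^2=\frac{c^2}{n^2}\max_i\sum_l\mathcal S_l(i)^2\le\frac{c^2}{b_n\mathcal N_n}\cdot\max_{i,l}\Big|\frac{\mathcal S_l(i)}{b_n}\Big|\cdot\max_i\frac1{\mathcal N_n}\sum_l|\mathcal S_l(i)| .
$$

Taking expectations and using the Cauchy–Schwarz inequality gives $\Phi(\bar y^*)\lesssim b_n^{-q/2}\mathcal A_n$. Insert both bounds in (2.2). $\mathcal{QED}$

### 2.2 Unbounded

To remove the cap we adopt Hill's hypothesis, with his condition (2.7) raised to the power $r-1$.

**Assumption 1.** *(a) $\mathbb E\max_{i,t}|x_{i,t}|^{(q\vee2)r}<\infty$ for each $n$. (b) $n(1+\mu_n)^{2r}/\mathcal M_n^{r-1}\to0$.*

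In particular,

$$
\tau_n\lesssim n^{-1},\qquad \mathcal M_n\gtrsim n^{1/(r-1)}.\tag{2.3}
$$

Fix $s\ge q$, and put

$$
\bar{\mathbb P}_u:=\max_i\mathbb P(|\bar x_i|>u),\qquad \mathcal R_n:=p^{q/(rs)}\max_i\|\bar x_i\|_{rs}^q .
$$

Below, $\mathcal D_n(u)$ is read as $+\infty$ in cases (a) and (b) if $\mathcal R_n=\infty$ or the logarithm in the denominator is not positive.

**Proposition 2.3 (main result).** *Let Assumption 1 hold, and let $u=u_n\ge\mathcal M_n/\sqrt n$. If $q<4/3$, suppose also that $u\gtrsim n^{-1/3}$. Then*

$$
\mathbb E\max_i|\bar x_i|^q\lesssim b_n^{-q/2}\mathcal A_n+u^q\{\mathcal B_n+\mathcal C_n\}+\mathcal D_n(u)
$$

*for each of the following choices of $\mathcal D_n(u)$.*

*a.* $\displaystyle \mathcal D_n(u)=\mathcal R_n\Big(\frac{2\ln p}{\ln\bar{\mathbb P}_u^{-1}}\Big)^{(r-1)/r}$.

*b.* $\displaystyle \mathcal D_n(u)=\mathcal R_n\Big(\frac{2\ln p}{\ln(u^q/\max_i\mathbb E|\bar x_i|^q)}\Big)^{(r-1)/r}$.

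*c. $\mathcal D_n(u)=0$, provided that for some constants $a,\beta,\gamma>0$,*

$$
\max_i\mathbb P(|\bar x_i|\ge z)\le ae^{-\beta(nz)^\gamma}\quad\text{for all }z>0,\tag{2.4}
$$

*and $\ln p\le\frac\beta2(nu)^\gamma$.*

**Remark 2.2.** The level $u=\mathcal M_n$ is always allowed, and then (a) and (b) are exactly Hill's remainders (2.11) and (2.12). His supplementary rates follow by substitution. Indeed, if $\max_i\mathbb E|\bar x_i|^{rs}=O(n^{-\alpha})$, then $\mathcal R_n\lesssim(pn^{-\alpha})^{q/(rs)}$. For large $n$ the denominator in (b) is at least $q\ln\mathcal M_n+\frac{\alpha q}{rs}\ln n-O(1)\gtrsim\ln(\mathcal M_n^qn^\alpha)$.

**Remark 2.3.** In case (c), Hill assumes (2.4) with $\gamma>q$, places no upper bound on $p$, and uses in (1.1) the remainder

$$
\Big(\frac{8\ln p}{n^{\gamma/q}a^{1/q}\exp\{\exp\{\mathcal M_n^q\}\}}\Big)^{1/2}.\tag{2.5}
$$

Section 3.3 shows that a bound on $p$ is needed. At $u=\mathcal M_n$, ours follows for large $n$ from the condition $\ln p=o((n\mathcal M_n)^\phi)$, $\phi<\gamma$, of his Lemma 2.3(c).

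**Remark 2.4.** By (2.3), the level $u=\mathcal M_n/\sqrt n$ is allowed whenever $q\ge4/3$ or $r\le7$. For the other values of $(q,r)$ we obtain the conclusion at this level with $\mathcal B_n$ replaced by the larger quantity

$$
\tilde{\mathcal B}_n:=\big(\sqrt n\,\mu_n^r\,\mathcal M_n^{-(r-1)/2}\ln p\big)^{2/3}.
$$

This is the quantity in Hill's (2.8). His proof, unlike his statement, takes it as the definition of $\mathcal B_n$.

## 3 Examples

We first give conditions under which (1.1) holds exactly as printed. Two counterexamples then show that some such conditions are needed.

### 3.1 Settings where the printed bound holds

**Corollary 3.1.** *Let Assumption 1 hold, with $q\ge4/3$ or $r\le7$. Then (1.1) holds*

- *in version (a), if $\ln\bar{\mathbb P}_{\mathcal M_n}^{-1}\lesssim\ln\bar{\mathbb P}_{\mathcal M_n/\sqrt n}^{-1}$;*
- *in version (b), if $\max_i\|\bar x_i\|_q\le\mathcal M_nn^{-1/2-\kappa}$ for a constant $\kappa>0$;*
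- *in version (c), if (2.4) holds and $\ln p\le\frac\beta2(\sqrt n\mathcal M_n)^\gamma$.*

*For the other values of $(q,r)$ the same is true with $\tilde{\mathcal B}_n$ in place of $\mathcal B_n$.*

**Remark 3.1.** By (2.3), the condition for (b) holds for large $n$ whenever $\max_i\|\bar x_i\|_q=O(n^{-1/2})$, the usual rate under weak dependence. It also holds for large $n$ under arbitrary dependence if $q/2\le r<3$, since then $\|\bar x_i\|_q\le\mu_n=o(\mathcal M_nn^{-1/(r-1)})$. The bound on $p$ for (c) holds for large $n$ if $\gamma\ge1$ and $\ln p=O(\sqrt n)$.

### 3.2 Perfect dependence: (a) and (b) fail

Fix $q\ge1$ and $r>3$. Let $p=3$ and $x_t=\xi$ for every $t$, where $\xi\sim N(0,I_3)$. Take $n=k^4$, $b_n=k$, and $\mathcal M_n=n^m$ with $1/(r-1)<m<1/2$. Assumption 1 holds, and the left side of (1.1) is the positive constant $\mathbb E|\xi|_\infty^q$.

Here $\mathcal S_l=b_ny_1$ and $|y_1|_\infty\le|\xi|_\infty+1$, so

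$$
\mathcal A_n=(2k^{-2}\ln6)^{q/2}\,\mathbb E|y_1|_\infty^q\to0 .
$$

The middle term of (1.1) tends to zero, because $\mathcal M_n/\sqrt n\to0$, $\mathcal B_n\to0$ and $\mathcal C_n\le2$. In both (a) and (b), $\mathcal R_n$ is constant and the denominator diverges, so $\mathcal D_n(\mathcal M_n)\to0$. The right side of (1.1) therefore tends to zero, and (1.1) fails.

The same calculation, with a vector $\xi$ of random signs and $\mathcal M_n=1$, refutes Hill's Proposition 2.1.

### 3.3 Very high dimension: (c) fails

Fix $\gamma>q\ge1$. Take $r=3\gamma$, $n=9k^2$, $b_n=3k$ and $\mathcal M_n=n$. Let $\omega_n\in[1,n]$ tend to infinity, as slowly as we like, and put

$$
L_n:=(3\omega_n+1)n,\qquad p:=\lceil\exp\{(nL_n)^\gamma\}\rceil .
$$

Let $\zeta\in\mathbb R^p$ have iid symmetric coordinates with $\mathbb P(|\zeta_i|>z)=e^{-(nz)^\gamma}$. Let $w:=\zeta^{(\mathcal M)}-\mathbb E\zeta^{(\mathcal M)}$, and let $x_1,x_2,\dots$ repeat the pattern

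$$
\zeta,\quad -w/2,\quad -w/2 .
$$

Since $|w/2|_\infty<\mathcal M_n$, the vectors $y_t$ repeat $w,-w/2,-w/2$. Every block sum vanishes, so $\mathcal A_n=0$.

We have $\bar x=(\zeta-w)/3$ and $|w_i|\le|\zeta_i|+\mathbb E|\zeta_i|\le|\zeta_i|+1/n$. Hence $|\bar x_i|\le|\zeta_i|\vee n^{-1}$, and (2.4) holds with $a=e$ and $\beta=1$. Also $\mu_n\lesssim1/n$ and $\ln p\lesssim n^{3\gamma}$. So Assumption 1 holds, and both $\mathcal B_n$ and (2.5) tend to zero. The right side of (1.1) is thus $O(n^q)$, even with $\mathcal M_n^q$ in place of $(\mathcal M_n/\sqrt n)^q$.

On the other hand, with probability at least $1-e^{-1}$ some $|\zeta_i|$ exceeds $L_n$. For that $i$ we have $0\le w_i\le n$, so $|\bar x_i|\ge\omega_nn$. Thus $\mathbb E|\bar x|_\infty^q\ge(\omega_nn)^q/2$, and the bound fails. Since $\ln p$ has order $(\omega_nn\mathcal M_n)^\gamma$, the restriction on $p$ in Proposition 2.3(c) has the best possible order at $u=\mathcal M_n$.

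**Remark 3.2.** The example can be given support $\mathbb R^p$. Add $\delta_n\zeta'$ to every $x_t$, where $\zeta'$ is an independent copy of $\zeta$. No $x_{i,t}$ has an atom at $\pm\mathcal M_n$, so by bounded convergence we can choose $\delta_n\in(0,1]$ with $\mathcal A_n\le1$. We still have $\mu_n\lesssim1/n$, and (2.4) holds with $a=e+1$ and $\beta=2^{-\gamma}$. By Jensen's inequality, $\mathbb E|\bar x|_\infty^q$ does not decrease.

## 4 Conclusion

Once its two levels are matched, Hill's inequality follows from a Gaussian coupling, two uses of the sub-Gaussian maximal bound, and a union bound for the tail. The printed form is false in general, but it holds under the conditions of Corollary 3.1. Our Kolmogorov distances are the same as Hill's, so any valid estimate of them can be inserted directly. We have not re-examined the estimates he gives under mixing and physical dependence.

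## 5 Appendix: technical proofs

**Proof of Lemma 2.1.** We may assume $\sigma>0$. Chernoff's bound and the union bound give

$$
\mathbb P\big(|V|_\infty^2>2\sigma^2\{\ln(2p)+z\}\big)\le e^{-z},\qquad z\ge0 .
$$

Since $\ln(2p)\ge1$, the variable $|V|_\infty^2$ is stochastically dominated by $2\sigma^2\ln(2p)(1+E)$, where $E$ is standard exponential. Take $K_q=\mathbb E(2+2E)^{q/2}$. $\mathcal{QED}$

**Proof of Proposition 2.3.** Put $Z:=|\bar x|_\infty$. Then $\mathbb EZ^q=\mathbb E(Z\wedge u)^q+T$, where $T:=\mathbb E(Z^q-u^q)_+$.

**Step 1 (capped part).** By Proposition 2.2 it suffices to show that $\psi:=1\wedge(\tau_n\sqrt{\ln p}/u)$ satisfies $\psi^q\lesssim\mathcal B_n$. We use (2.3).

- If $q\ge4/3$, then $\tau_n/u\lesssim\tau_nn^{1/2}\lesssim\tau_n^{1/2}$, so $\psi^q\le\psi^{4/3}\lesssim\mathcal B_n$.
- If $q<4/3$, then $\tau_n/u\lesssim\tau_nn^{1/3}\lesssim\tau_n^{2/3}$, so $\psi^q\le\psi\lesssim\mathcal B_n$.

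This is the only use of $u\gtrsim n^{-1/3}$. Without it we still have $\psi^q\le\psi^{2/3}\le(\sqrt n\,\mu_n^r\mathcal M_n^{-r}\sqrt{\ln p})^{2/3}\lesssim\tilde{\mathcal B}_n$. As $\mathcal B_n\lesssim\tilde{\mathcal B}_n$, this gives the variant in Remark 2.4.

**Step 2 (tail).**

**Claim (a).** Let $\pi:=\mathbb P(Z>u)$. If $\pi=0$, then $T=0$. Otherwise the union bound $\pi\le p\bar{\mathbb P}_u$ gives

$$
\pi\ln\bar{\mathbb P}_u^{-1}\le\pi\ln p+\pi\ln(1/\pi)\le\ln p+e^{-1}\le2\ln p .
$$

Also $\|Z\|_{rq}^q\le\|Z\|_{rs}^q\le\mathcal R_n$, because $Z^{rs}\le\sum_i|\bar x_i|^{rs}$. By Hölder's inequality,

$$
T\le\mathbb EZ^q\mathcal I_{Z>u}\le\|Z\|_{rq}^q\,\pi^{(r-1)/r}\le\mathcal D_n(u).
$$

**Claim (b).** Insert Markov's inequality $\bar{\mathbb P}_u\le u^{-q}\max_i\mathbb E|\bar x_i|^q$ in (a).

**Claim (c).** Let $z\ge u$. Both $(\mu_n/z)^{2r}$ and $ae^{-\beta(nz)^\gamma}$ bound $\bar{\mathbb P}_z$. Take their geometric mean with weights $1/3$ and $2/3$, and use $p\le e^{\beta(nz)^\gamma/2}$:

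$$
\mathbb P(Z>z)\le p\bar{\mathbb P}_z\lesssim\Big(\frac{\mu_n}{z}\Big)^{2r/3}e^{-\beta(nz)^\gamma/6}
\lesssim\Big(\frac{\mu_n}{nz^2}\Big)^{2r/3}(nz)^{-q-1}
\lesssim\mathcal B_n\Big(\frac uz\Big)^{q+1}.
$$

The third inequality holds because $v^{2r/3+q+1}e^{-\beta v^\gamma/6}$ is bounded on $v>0$. The last uses $nz^2\ge\mathcal M_n^2\gtrsim1$ and $nu\gtrsim1$. Therefore

$$
T=\int_u^\infty qz^{q-1}\mathbb P(Z>z)\,dz\lesssim u^q\mathcal B_n.\qquad\mathcal{QED}
$$

**Proof of Corollary 3.1.** Take $u=\mathcal M_n/\sqrt n$ in Proposition 2.3 or Remark 2.4. Versions (a) and (c) are immediate. For (b), put $\Lambda:=\ln(\mathcal M_n^q/\max_i\mathbb E|\bar x_i|^q)$. The hypothesis says $\Lambda\ge q(\frac12+\kappa)\ln n$. The denominator in $\mathcal D_n(u)$ is therefore

$$
\Lambda-\frac q2\ln n\ge\frac{2\kappa}{1+2\kappa}\Lambda ,
$$

so $\mathcal D_n(u)\lesssim\mathcal D_n(\mathcal M_n)$. $\mathcal{QED}$
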